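# Loosely-Exact Consistent Query Answering under Non-Key-Conflicting Dependencies: Undecidability with a Single Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database that violates its integrity constraints can still be queried, by returning the answers shared by all its repairs. Under the *loosely-exact* semantics, repairs may insert and delete facts and must minimize the symmetric difference with the database. Since 2003, consistent query answering (CQA) under this semantics has been reported to be $\Pi^p_2$-complete in data complexity for keys and *non-key-conflicting* inclusion dependencies. This paper shows that the problem is undecidable. It is $\Pi^1_2$-complete when repairs may be infinite, and $\Pi^0_1$-complete when they must be finite. Both results hold for a fixed atomic query over a fixed schema with a single (composite) key, in which only one inclusion dependency references non-key attributes. Neither the key nor that dependency can be spared. In particular, if all inclusion dependencies reference key attributes only, then CQA for unions of conjunctive queries without comparisons is in coNP in data complexity, and finite repairs suffice.

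## 1 Introduction

Data collected from autonomous sources often violate the keys and inclusion dependencies (INDs) of the schema under which they are integrated. Consistent query answering deals with such violations at query time, by returning the tuples that are answers in every repair. In the original definition (Arenas et al. 1999), a repair is a consistent database whose symmetric difference with the given one is minimal. This is also known as the *loosely-exact* semantics.

For arbitrary keys and INDs the problem is undecidable, so a basic question is which combinations can be handled. The standard answer is due to Calì et al. (2003a). They call an IND *non-key-conflicting* (NKC) if the attributes it references are not a strict superset of the key. Their $\Pi^p_2$-completeness result for loosely-exact CQA under keys and NKC INDs is a reference point for later work, such as Staworko and Chomicki (2010) and Manna et al. (2011, Table 1).

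Manna et al. set out to compute consistent answers under three semantics by Answer Set Programming (ASP). Their encodings cover NKC INDs under the loosely-sound and the deletion-only semantics. They treat the loosely-exact semantics only in cases where it coincides with the deletion-only one, and they list the extension of the decidability boundary as future work. A $\Pi^p_2$ upper bound would imply that a disjunctive ASP encoding exists for the missing case.

We show that no such encoding exists, because the upper bound does not hold. The contributions are the following.

- Loosely-exact CQA under keys and NKC INDs is $\Pi^1_2$-complete, that is, complete for the second level of the analytical hierarchy. This holds for a fixed schema with one key, a fixed atomic query, and input databases that satisfy the key (Theorem 1).
- For the same schema and query, the problem is $\Pi^0_1$-complete over finite repairs. It is undecidable for every class of repairs that includes the finite ones.
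- Just one IND of that schema references non-key attributes. When there is no such IND, CQA for unions of conjunctive queries without comparisons is in coNP in data complexity (Theorem 2). A single exception destroys decidability, whether it is NKC or a safe foreign superkey in the sense of Manna et al.

The NKC condition ensures that missing facts *can* be inserted without causing key conflicts. A loosely-exact repair, however, may insert a fact that conflicts with a fact of the input, provided that the inserted fact is indispensable. We use indispensability to state that all paths of a certain kind reach a given fact. Together with the key, such statements enforce arbitrary functional dependencies and well-foundedness conditions.

The paper is organized as follows. Section 2 fixes the framework. Section 3 proves the undecidability results, and Section 4 treats the decidable class. Section 5 discusses related work and concludes.

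## 2 Framework

We use the setting of Manna et al. (2011), restricted to a single database. Values come from a countably infinite domain $\Gamma\supseteq\mathbb N$. A *database* is a possibly infinite set of facts. The input database $\mathcal D$ is always finite.

A *schema* consists of relation names, key dependencies (KDs) and INDs. Each relation $r$ has at most one KD, which states that distinct facts of $r$ differ on the set of attributes $key(r)$. If $r$ has no KD, then $key(r)$ is the set of all its attributes. An IND has the form $r_1[\bar A]\subseteq r_2[\bar B]$, where $\bar A$ and $\bar B$ are repetition-free lists of attributes. We also write INDs as implications between atoms.

A database is *closed* if it satisfies the INDs, and *consistent* if it also satisfies the KDs. A union of closed databases is closed. A *query* is a union of conjunctive queries without comparison atoms.

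### 2.1 Consistent query answering

We say that $\mathcal B'$ *improves* $\mathcal B$ with respect to $\mathcal D$ if $\mathcal B'$ is consistent and
$$\mathcal B\cap\mathcal D\subseteq\mathcal B'\subseteq\mathcal B\cup\mathcal D,\qquad \mathcal B'\neq\mathcal B .$$
The displayed conditions say exactly that the symmetric difference of $\mathcal B'$ and $\mathcal D$ is strictly contained in that of $\mathcal B$ and $\mathcal D$.

**Definition 1.** A (loosely-exact) *repair* of $\mathcal D$ is a consistent database that cannot be improved. A tuple $t$ of values of $\mathcal D$ is a *consistent answer* to $q$ if $q(t)$ holds in every repair. CQA is the problem of deciding this, given $\mathcal D$ and $t$.

A *CM-complete* repair is instead a maximal consistent subset of $\mathcal D$ (Chomicki and Marcinkowski 2005).

**Example 1.** Let $key(r)=\{1\}$ and $p[1]\subseteq r[2]$, and let $\mathcal D=\{p(1),r(2,3)\}$. The fact $r(2,3)$ takes part in no violation. Yet $\{p(1),r(2,1)\}$ is a repair. Any improvement must keep $p(1)$, hence $r(2,1)$, and so it cannot contain $r(2,3)$. ∎

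### 2.2 Restricted classes of inclusion dependencies

**Definition 2.** An IND $r_1[\bar A]\subseteq r_2[\bar B]$ is

- a *subkey* IND if $\bar B\subseteq key(r_2)$;
- *non-key-conflicting* (NKC) if $\bar B$ is not a strict superset of $key(r_2)$;
- a *safe foreign superkey* (SFSK) if $\bar B\supseteq key(r_2)$ and $\bar A\subseteq key(r_1)$.

Foreign keys, and INDs into relations without a KD, are subkey INDs. Every subkey IND is NKC. Table 1 compares our results with the earlier ones.

**Table 1.** Data complexity of loosely-exact CQA.

| KDs | INDs | Previously stated | All repairs | Finite repairs |
|---|---|---|---|---|
| no | any | in PTIME ⁽¹⁾ | | |
| yes | SFSK | in $\Pi^p_2$ ⁽²⁾ | | |
| yes | subkey | $\Pi^p_2$ bound for NKC ⁽¹⁾ | coNP-c ⁽⁴⁾ | coNP-c ⁽⁴⁾ |
| yes | NKC | $\Pi^p_2$-c ⁽¹⁾ | $\Pi^1_2$-c ⁽³⁾ | $\Pi^0_1$-c ⁽³⁾ |
| yes | subkey and one SFSK | | $\Pi^1_2$-c ⁽³⁾ | $\Pi^0_1$-c ⁽³⁾ |
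| yes | any | undecidable ⁽¹⁾ | $\Pi^1_2$-c ⁽³⁾ | $\Pi^0_1$-c ⁽³⁾ |

⁽¹⁾ Calì et al. (2003a), as reported in Manna et al. (2011); ⁽²⁾ Manna et al. (2011); ⁽³⁾ Section 3; ⁽⁴⁾ Section 4.

## 3 Loosely-exact semantics under KD and NKC

We first define a satisfiability problem for algebras with unary functions and show that it is hard. We then build a schema in which the repairs that omit a certain fact describe such algebras.

### 3.1 Specifications

**Definition 3.** A *specification* $\Phi$ consists of

- a finite set $F$ of unary function symbols, including $top$ and $s$;
- finitely many *equations* $f\circ g=h$, where $f,g,h\in F$ and $g\neq h$;
- finitely many *conditions* $(l,r,P)$, where $l,r\in F$ and $P\subseteq F$. One of them is $(top,top,\{top\})$.

For $n\ge2$, a *model of period $n$* is a set $U$, with an element $\top$ and a function $U\to U$ for each symbol, such that:

- **(M1)** the equations hold;
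- **(M2)** for every condition $(l,r,P)$ and every infinite sequence $x_0,x_1,\dots$ in $U$ with $r(x_i)=l(x_{i+1})$ for all $i$, we have $p(x_i)=\top$ for some $i$ and some $p\in P$;
- **(M3)** $\top,s(\top),\dots,s^{n-1}(\top)$ are distinct, and $s^n(\top)=\top$.

The model is *tight* if $U$ is generated by $\top$ and, for each condition, the range of $r$ is contained in the range of $l$.

We use three abbreviations.

1. Composite terms, and equations $f\circ g=f'\circ g'$, are expressed with fresh symbols for the compositions.
2. Write $[\![t]\!]$ for "$t(x)=\top$". The condition $(top,top,P)$ says that every $x$ satisfies the *clause* $\bigvee_{p\in P}[\![p]\!]$, as one sees from constant sequences. In particular, $top$ is constant with value $\top$.
3. Clauses may contain negative literals. Add a symbol $neg$, the equation $neg\circ top=s\circ top$, and the clause $[\![t]\!]\vee[\![neg\circ t]\!]$ for each term $t$ to be negated. Since $s(\top)\ne\top$, the literal $[\![neg\circ t]\!]$ is then equivalent to $\neg[\![t]\!]$. In the models we construct, $neg$ maps $\top$ to $s(\top)$ and everything else to $\top$.

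A *machine* is a deterministic register machine with $d\ge2$ registers, all initially $0$. Its run depends on a number $n\geq 2$ and a set $O\subseteq\mathbb N$. Each state carries one of the following instructions:

- increment a register;
- decrement a register, branching if it is $0$;
- test whether the content of register 1 is in $O$;
- test whether the content of register 1 is divisible by $n$;
- print the pair of contents of registers 1 and 2;
- halt.

Let $E(n,O)$ be the set of printed pairs. We call it *well-founded* if there is no infinite sequence $u_0,u_1,\dots$ with $(u_i,u_{i+1})\in E(n,O)$ for all $i$.

**Lemma 1.** *For every machine there is a specification $\Phi$ such that, for all $n\ge2$:*

1. *If $\Phi$ has a model of period $n$, then $E(n,O)$ is well-founded for some $O$.*
2. *If $E(n,O)$ is well-founded, then $\Phi$ has a tight model of period $n$. This model can be chosen finite if the run on $(n,O)$ halts.*

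*Proof.* We use the symbols $inc_i$ and $reg_i$ for $i\le d$, the symbols $mod$, $ora$, $out$, and a symbol $at_\alpha$ for each state $\alpha$. The equations, for $i\ne j$, are
$$inc_i\circ inc_j=inc_j\circ inc_i,\qquad reg_i\circ inc_i=inc_1\circ reg_i,$$
$$reg_i\circ inc_j=reg_i,\qquad mod\circ inc_1=s\circ mod .$$
There are unit clauses $[\![reg_i\circ top]\!]$, $[\![mod\circ top]\!]$ and $[\![at_{\alpha_0}\circ top]\!]$, where $\alpha_0$ is the initial state. A state $\alpha$ with next state $\beta$, and alternative next state $\beta'$, contributes the following clauses.

- *Increment register $i$:* $[\![at_\alpha]\!]\to[\![at_\beta\circ inc_i]\!]$.
- *Decrement register $i$:* $[\![at_\alpha\circ inc_i]\!]\to[\![at_\beta]\!]$ and $[\![at_\alpha]\!]\wedge[\![reg_i]\!]\to[\![at_{\beta'}]\!]$.
- *Test, with $o=ora$ or $o=mod$ respectively:* $[\![at_\alpha]\!]\wedge[\![o\circ reg_1]\!]\to[\![at_\beta]\!]$ and $[\![at_\alpha]\!]\wedge\neg[\![o\circ reg_1]\!]\to[\![at_{\beta'}]\!]$.
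- *Print:* $[\![at_\alpha]\!]\to[\![out]\!]$ and $[\![at_\alpha]\!]\to[\![at_\beta]\!]$.

Finally, we add the condition $\gamma_0=(reg_1,reg_2,\{neg\circ out\})$.

(1) Take a model of period $n$. Put $\langle\bar k\rangle=inc_1^{k_1}\cdots inc_d^{k_d}(\top)$ and $[k]=inc_1^k(\top)$. By the equations and the unit clauses, $inc_i$ increments the $i$-th component of $\langle\bar k\rangle$, we have $reg_i\langle\bar k\rangle=[k_i]$, and $mod[k]=s^k(\top)$. So $mod[k]=\top$ iff $n$ divides $k$.

Let $O=\{k: ora[k]=\top\}$. By induction on the run on $(n,O)$, each configuration $(\alpha,\bar k)$ of the run satisfies $at_\alpha\langle\bar k\rangle=\top$.

Suppose that the pairs $(u_i,u_{i+1})$ are printed for all $i$, with register contents $\bar k^i$. The elements $x_i=\langle\bar k^i\rangle$ satisfy $reg_2(x_i)=[u_{i+1}]=reg_1(x_{i+1})$ and $neg(out(x_i))=s(\top)\neq\top$. This contradicts (M2) for $\gamma_0$.

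(2) If the run is infinite, let $N=\mathbb N$ with the usual successor. If it halts, choose $L$ larger than all register contents in the run. Let $N=\{0,\dots,L+n-1\}$, where the successor of $L+n-1$ is $L$. In both cases the successor adds $1$ modulo $n$.

Let $U=N^d$, $\top=(0,\dots,0)$ and $[k]=(k,0,\dots,0)$. The function $inc_i$ applies the successor to component $i$. Put $reg_i(x)=[x_i]$ and $mod(x)=[x_1\bmod n]$. The function $s$ permutes $[0],\dots,[n-1]$ cyclically and fixes the other elements.

The functions $ora$, $at_\alpha$ and $out$ take the value $\top$ at $x$ when, respectively, $x_1\in O$, the configuration $(\alpha,x)$ occurs in the run, and the run prints with register contents $x$. Otherwise they take the value $[1]$.

The equations and (M3) hold by construction. The clauses hold because the run never reaches $L$. For the decrement clause, note that a successor smaller than $L$ has a unique predecessor. A sequence violating $\gamma_0$ would give an infinite path in $E(n,O)$. The model is generated by $\top$, and $reg_1$ and $reg_2$ have the same range, so it is tight. ∎

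Fix a $\Sigma^1_2$-complete set $S\subseteq\mathbb N$. Let $H$ be the set of indices of Turing machines that halt on the empty input.

**Lemma 2.** *There is a specification $\Phi$ such that, for all $e\in\mathbb N$:*

1. *If $e\in S$, then $\Phi$ has a tight model of period $2e+2$. Otherwise it has no model of that period.*
2. *If $e\in H$, then $\Phi$ has a finite tight model of period $2e+3$. Otherwise it has no model of that period.*

*Proof.* By Kleene's normal form (Rogers 1967, Ch. 16), there is a recursive predicate $R$ such that
$$e\in S\iff\exists O\subseteq\mathbb N\ \ \forall g:\mathbb N\to\mathbb N\ \ \exists k\ \ R(e,O|k,g|k),$$
where $|k$ denotes the initial segment of length $k$. Consider a machine that first computes $n$ by divisibility tests and then proceeds as follows.

If $n=2e+2$, it prints the codes of all pairs $(\sigma,\sigma')$ of finite sequences such that $\sigma'$ extends $\sigma$ by one number and $R(e,O|k,\sigma|k)$ fails for all $k\le|\sigma|$. An infinite path exists iff some $g$ falsifies $R(e,O|k,g|k)$ for all $k$. So $E(n,O)$ is well-founded for some $O$ iff $e\in S$.

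If $n=2e+3$, it simulates the $e$-th Turing machine, prints $(i,i+1)$ after step $i$, and halts when the simulation does. For $e\in H$, the run halts and its output is well-founded. For $e\notin H$, the output is not well-founded, whatever $O$ is.

Lemma 1 now gives the claim. ∎

### 3.2 The schema and the databases

Let $\Phi$ be a specification. For each $f\in F$ we fix two values $f^1,f^2$, called *tags*. All tags are distinct and different from $0$. For readability, we first allow constants on the right-hand sides of INDs into the relation $node$ defined below. Lemma 3 removes them.

**Lower relations.** There are two of these, $node(T,V,Z_1,Z_2,Z_3)$ and $link(T,V,Z_1',Z_2',Z_3',Z_1,Z_2,Z_3)$. The only KD of the schema is
$$key(link)=\{T,V,Z_1',Z_2'\}.$$
We write their facts as $node(\kappa;z)$ and $link(\kappa;z';z)$. The pair $\kappa$ is the *channel* of the fact. The triples $z$ and $z'$ are the *tail* and the *head* of the link. Thus, within a channel, a link is determined by the first two components of its head. The INDs on these relations are

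$$node(\kappa;z)\to\exists z'\ link(\kappa;z';z),\tag{1}$$
$$link(\kappa;z';z)\to node(\kappa;z').\tag{2}$$

**Upper relations.** These are $root$, which has no attributes, $flag(X)$, $ctl$, $main$, $step$, and a relation $w_\gamma$ for each condition $\gamma$. The relations $main$, $step$ and $w_\gamma$ have the attributes $C$, $X$ and $(Y_f)_{f\in F}$. A fact $main(1,x,\bar y)$ is intended to mean that $f(x)=y_f$ for all $f$.

For all $f\in F$, $j\in\{1,2\}$, conditions $\gamma=(l,r,P)$ and $p\in P$, we impose

$$main[C,Y_f]\subseteq main[C,X],\tag{3}$$
$$main\subseteq step,\qquad main\subseteq w_\gamma,\qquad main[X]\subseteq flag[X],\tag{4}$$
$$w_\gamma[C,Y_r]\subseteq w_\gamma[C,Y_l],\tag{5}$$
$$main(c,x,\bar y)\to node(1,c;f^j,x,y_f),\tag{6}$$
$$main(c,x,\bar y)\to node(1,c;f^j,y_g,y_h)\quad\text{for each equation } f\circ g=h,\tag{7}$$
$$w_\gamma(c,x,\bar y)\to node(2,y_p;0,x,0),\qquad step(c,x,\bar y)\to node(2,y_s;0,x,0),\tag{8}$$
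$$main(c,x,\bar y)\to node(3,c;0,x,0),\tag{9}$$
$$flag(x)\to\exists c\ node(3,c;0,x,0).\tag{10}$$

To define $ctl$, consider the following atoms, called *ports*. An underscore stands for existentially quantified variables.

- Two copies of $main(c,x,\_)$.
- $step(\_,x,\_)$, and $w_\gamma(c,\_,\_)$ for each $\gamma$.
- $node(1,v;z,\_,\_)$.
- The *target ports* $node(1,v;z_1,z_2,z_3)$ and $node(2,v;z_1,z_2,z_3)$.

For each port, $ctl$ has a separate *block* of attributes, one for each named variable of the port. It also has an IND requiring that the tuple in this block be *matched* by some fact, that is, that it satisfy the port. The last IND is $root\to\exists\bar u\ ctl(\bar u)$.

All INDs other than (1) lead into relations without a KD, so they are subkey INDs. The IND (1) does not reference $Z_1'$, so it is NKC.

**The database $\mathcal D_n$.** For $n\ge2$, take distinct nonzero values $a_0,\dots,a_{n-1}$, and put $a_n=a_0$. The *loop* of $node(\kappa;z)$ is $link(\kappa;z;z)$. The database $\mathcal D_n$ has three kinds of facts.

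- *Idle facts.* These are $root$; the all-zero facts of $flag$, $main$, $step$ and each $w_\gamma$; and the nodes $node(1,0;f^j,0,0)$, $node(2,0;0,0,0)$ and $node(3,0;0,0,0)$ with their loops. Without $root$, they form a closed set.
- *Gate facts.* For each channel $\kappa$ among $(1,1)$, $(3,1)$ and $(2,a_i)$, these are $node(\kappa;0,0,0)$ and its loop.
- *Tests.* These are facts of $ctl$, one for each instance of a row below.

| Port | Entry | Target channel |
|---|---|---|
| $node(1,v;z,\_,\_)$ | $(1,f^j)$ | $(1,1)$ |
| $w_\gamma(c,\_,\_)$ | $1$ | $(2,a_0)$ |
| $step(\_,x,\_)$ | $a_i$, for $0\le i<n$ | $(2,a_{i+1})$ |

A test holds its entry in the block of its port. If its target channel is $(t,v)$, it holds $(v,0,0,0)$ in the block of the $t$-th target port. Each remaining block holds a fixed tuple matched by an idle fact. In particular, both $main$ blocks hold $(0,0)$.

The database $\mathcal D_n$ satisfies the KD. We shall ask whether all its repairs contain $flag(0)$.

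**Lemma 3.** *The constants can be removed from the INDs. The resulting schema does not depend on $n$, has the same KD, and its only non-subkey IND is (1). The repairs remain the same, up to appending a fixed tuple to all upper facts.*

*Proof.* Give every upper relation one new attribute for each occurrence of a constant in the INDs. Let $\bar c$ list these constants, and append $\bar c$ to the upper facts of $\mathcal D_n$. Add the new attributes to both sides of each IND between upper relations. In the INDs from upper relations into $node$, replace each occurrence of a constant by its attribute. No atom then repeats a variable.

No IND leads from a lower to an upper relation. So deleting all upper facts that do not carry $\bar c$ preserves consistency. None of these facts is in $\mathcal D_n$, so a repair contains none of them.

If all upper facts of $\mathcal B$ carry $\bar c$, the same is true of every subset of $\mathcal B\cup\mathcal D_n$. On such databases, the new INDs are equivalent to the old ones. ∎

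We keep using the notation with constants.

### 3.3 From repairs to models

Throughout this subsection, $\mathcal B$ is a repair of $\mathcal D_n$, finite or infinite, with $flag(0)\notin\mathcal B$. By (4), no $main$ fact of $\mathcal B$ has $X=0$. Hence $\mathcal B$ contains no test, and $\mathcal B\cap\mathcal D_n$ consists of idle facts and gate facts.

**Lemma 4.** *$\mathcal B$ contains a $main$ fact with $C=1$.*

*Proof.* Suppose not. Delete from $\mathcal B$ all lower facts of channel $(3,1)$, and every $flag(x)$ such that no $main$ fact has $X=x$. Then add $flag(0)$ and the gate facts of $(3,1)$. Call the result $\mathcal B'$. It satisfies the KD, and we check that it is closed.

The only IND into $flag$ comes from $main$, and it still holds. The INDs (1) and (2) hold in each channel separately. The only other INDs that can use a fact of channel $(3,1)$ are (9) and (10). The IND (9) is unaffected, since no $main$ fact has $C=1$. For a surviving $flag(x)$, some $main$ fact has $X=x$, and the node it requires by (9) also satisfies (10). For $flag(0)$, the gate node satisfies (10).

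Every deleted fact of $\mathcal D_n$ has been put back, and $flag(0)$ is new. So $\mathcal B'$ improves $\mathcal B$, a contradiction. ∎

The next lemma is where minimality is turned into a statement about all paths.

**Lemma 5.** *Let $\tau$ be a test with target channel $\kappa$. Let $\mathcal C\subseteq\mathcal B$ be a closed set that matches the entry of $\tau$ at its port and has no lower fact with $V=0$. Then $\mathcal C$ contains a link with key value $(\kappa,0,0)$.*

*Proof.* Suppose not. Let $\mathcal L$ be the set of lower facts of $\mathcal B$ that have $V\ne0$ and a channel other than $\kappa$. This set is closed. Let $\mathcal B'$ consist of $\mathcal C$, $\mathcal L$, all idle facts, the gate facts of $\kappa$, and $\tau$.

The set $\mathcal B'$ is closed. Indeed, $\tau$ satisfies the IND from $root$, and the blocks of $\tau$ are matched by $\mathcal C$, by the gate node and by idle facts.

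It also satisfies the KD. In channels with $V=0$, all its links are idle. In channel $\kappa$, it has the links of $\mathcal C$ and the gate loop, whose key value does not occur in $\mathcal C$. In the other channels, all its links belong to $\mathcal B$.

Finally, $\mathcal B\cap\mathcal D_n\subseteq\mathcal B'\subseteq\mathcal B\cup\mathcal D_n$ and $\tau\in\mathcal B'\setminus\mathcal B$. So $\mathcal B'$ improves $\mathcal B$, a contradiction. ∎

For $f\in F$, let $G_f$ be the set of pairs $(x,y)$ such that $node(1,1;f^j,x,y)\in\mathcal B$ for both $j=1$ and $j=2$.

**Lemma 6.** *Each $G_f$ is a partial function.*

*Proof.* We work in channel $(1,1)$ of $\mathcal B$ and identify nodes with their triples. Call a node *tagged* if its first component is a tag.

Let $z$ be tagged. By (1) and (2), there are links $\mu_0,\mu_1,\dots$ such that $z$ is the tail of $\mu_0$ and the head of $\mu_i$ is the tail of $\mu_{i+1}$. These links and their tails form a closed set. By Lemma 5, applied to the test for the tag of $z$, some $\mu_k$ has key value $(1,1,0,0)$.

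Let $\lambda_0$ be the unique link with this key value. Let $\lambda_{i+1}$ be the link whose head is the tail of $\lambda_i$, for as long as such a link exists. It is unique by the KD, so the sequence $(\lambda_i)$ does not depend on $z$. By induction, $\mu_{k-i}=\lambda_i$ for $i\le k$. Hence every tagged node is the tail of some $\lambda_i$.

The tail of $\lambda_i$ is the head of $\lambda_{i+1}$, unless $\lambda_i$ is the last member of the sequence. So *at most one tagged node is not the head of a link*.

Now suppose $(x,y),(x,y')\in G_f$ with $y\ne y'$. By the KD, $(f^1,x,y)$ and $(f^1,x,y')$ are not both heads. The same holds for $f^2$. This gives two tagged nodes that are not heads, a contradiction. ∎

**Proposition 1.** *If $\mathcal D_n$ has a repair without $flag(0)$, then $\Phi$ has a model of period $n$.*

*Proof.* Let $U=\{x: main(1,x,\bar y)\in\mathcal B\text{ for some }\bar y\}$. Then $0\notin U$, and $U\neq\emptyset$ by Lemma 4. If $main(1,x,\bar y)\in\mathcal B$, then $y_f\in U$ by (3), and $(x,y_f)\in G_f$ by (6). By Lemma 6, $G_f$ therefore restricts to a total function $f:U\to U$, and $y_f=f(x)$. Write $\bar f(x)$ for the tuple $(f(x))_{f\in F}$.

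*(M1).* For an equation $f\circ g=h$ and $x\in U$, the IND (7) gives $(g(x),h(x))\in G_f$. So $f(g(x))=h(x)$.

*(M2), with $\top=a_0$.* Let $\mathcal L_v$ be the closed set of lower facts of $\mathcal B$ in channel $(2,v)$. Let $\gamma=(l,r,P)$ be a condition, and let $x_0,x_1,\dots\in U$ satisfy $r(x_i)=l(x_{i+1})$ for all $i$. Put
$$\mathcal C=\{w_\gamma(1,x_i,\bar f(x_i)): i\ge0\}\ \cup\bigcup_{i\ge0,\ p\in P}\mathcal L_{p(x_i)} .$$
By (4), $\mathcal C\subseteq\mathcal B$. It satisfies (5) by the choice of the sequence, and it satisfies (8) because $\mathcal B$ does. So it is closed. It has no lower fact with $V=0$, since $0\notin U$.

By Lemma 5, applied to the test for $\gamma$, the set $\mathcal C$ has a link in channel $(2,a_0)$. Hence $p(x_i)=a_0$ for some $i$ and some $p\in P$. Taking $\gamma=(top,top,\{top\})$ and a constant sequence shows in particular that $a_0\in U$.

*(M3).* Suppose $a_i\in U$ with $i<n$. Apply Lemma 5 to the test with entry $a_i$ and to the closed set $\{step(1,a_i,\bar f(a_i))\}\cup\mathcal L_{s(a_i)}$. It gives $s(a_i)=a_{i+1}$, so $a_{i+1}\in U$. Induction on $i$ yields (M3). ∎

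### 3.4 From models to repairs

**Proposition 2.** *If $\Phi$ has a tight model of period $n$, then $\mathcal D_n$ has a repair without $flag(0)$. This repair can be chosen finite if the model is finite.*

*Proof.* A tight model is countable. So we may assume that $U\subseteq\Gamma\setminus\{0\}$ and that $s^i(\top)=a_i$. As before, $\bar f(x)=(f(x))_{f\in F}$. We build a database $\mathcal B_0$ in four steps.

1. Take $root$. For all $x\in U$ and $c\in\{0,1\}$, take $flag(x)$, and take the tuple $(c,x,\bar f(x))$ in $main$, in $step$ and in each $w_\gamma$.
2. Add the nodes that these facts require by (6), (8) and (9). We call them *proper*. By (M1), the nodes required by (7) are among them. Proper nodes have $Z_2\ne0$, and two proper nodes of the same channel differ on $(Z_1,Z_2)$.
3. In each channel $\kappa$ that has a proper node, list the proper triples without repetition as $z_1,z_2,\dots$, and put $z_0=(0,0,1)$. If there are finitely many, say $m$, read the indices modulo $m+1$. Otherwise let the indices range over $\mathbb Z$, with $z_{-i}=(b_i,0,1)$ for $i\geq1$, where the $b_i$ are distinct values that are neither $0$ nor tags. Add $node(\kappa;z_i)$ and $link(\kappa;z_{i-1};z_i)$ for every index $i$.
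4. Add one $ctl$ fact. Its two $main$ blocks hold $(0,\top)$ and $(1,\top)$. Its other blocks hold tuples matched by facts already present.

The database $\mathcal B_0$ is consistent; for (5) we use tightness. It is finite if $U$ is finite.

All nodes of $\mathcal D_n$ have $Z_2=Z_3=0$, and no node of $\mathcal B_0$ does. So in $\mathcal B_0\cup\mathcal D_n$ each node is the tail of exactly one link of its channel.

Let $\mathbb B$ be the family of consistent databases $\mathcal B$ with $root\in\mathcal B\subseteq\mathcal B_0\cup\mathcal D_n$. It contains $\mathcal B_0$. Take any $\mathcal B\in\mathbb B$. We first observe:

> $(*)$ If $\mathcal B$ contains a proper node of channel $\kappa$, then it does not contain $node(\kappa;0,0,0)$.

Indeed, starting from $z_i$ with $i\geq1$, the INDs (1) and (2) force the links leading down to $z_0$, including $link(\kappa;z_0;z_1)$. The fact $node(\kappa;0,0,0)$ would force its loop, which has the same key value as that link.

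*$\mathcal B$ contains no test.* A test with target channel $\kappa$ requires $node(\kappa;0,0,0)$. By $(*)$, it suffices to show that it also forces a proper node of $\kappa$.

- The entry $(1,f^j)$ is matched only by proper nodes of channel $(1,1)$.
- The entry $a_i$ of $step$ is matched only by facts $step(c,a_i,\bar f(a_i))$. By (8), these require a proper node of channel $(2,a_{i+1})$.
- The entry $1$ of $w_\gamma$, where $\gamma=(l,r,P)$, is matched only by facts of $\mathcal B_0$. By (5), $\mathcal B$ then contains facts $w_\gamma(1,x_i,\bar f(x_i))$ for all $i\ge0$, with $r(x_i)=l(x_{i+1})$. By (M2), $p(x_i)=a_0$ for some $i$ and some $p\in P$. So (8) requires a proper node of channel $(2,a_0)$.

*$\mathcal B$ contains $\mathcal B_0$.* Since $\mathcal B$ contains $root$ and no test, it contains the $ctl$ fact of $\mathcal B_0$. For $c\in\{0,1\}$ and $x\in U$, exactly one $main$ fact of $\mathcal B_0\cup\mathcal D_n$ has $(C,X)=(c,x)$. So $\mathcal B$ contains the two $main$ facts for $x=\top$. As $\top$ generates $U$, the IND (3) forces all $main$ facts of $\mathcal B_0$. Then (4), (6), (8) and (9) force the remaining upper facts and the proper nodes. Finally, (1) and (2) force the remaining lower facts.

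*$\mathcal B$ does not contain $flag(0)$.* By (10), that fact would require $node(3,0;0,0,0)$ or $node(3,1;0,0,0)$. Both channels have proper nodes in $\mathcal B$, so $(*)$ excludes this.

All members of $\mathbb B$ thus lie between $\mathcal B_0$ and $\mathcal B_0\cup\mathcal D_n$. Hence $\mathbb B$ is finite and has a maximal member $\mathcal B$. An improvement of $\mathcal B$ would belong to $\mathbb B$, so it would contain both $\mathcal B_0$ and $\mathcal B\cap\mathcal D_n$. It would therefore strictly contain $\mathcal B$, which is impossible. So $\mathcal B$ is the required repair. ∎

### 3.5 Undecidability

**Theorem 1.** *There are a schema $\mathcal G$ and an atomic query $q$ with the following properties. The schema has exactly one KD, all its INDs are NKC, and all but one of them are subkey INDs. Moreover:*

1. *CQA for $\mathcal G$ and $q$ is $\Pi^1_2$-complete.*
2. *If only finite repairs are considered, it is $\Pi^0_1$-complete.*
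3. *If any class of repairs that includes the finite ones is considered, it is $\Pi^0_1$-hard, hence undecidable.*

*The lower bounds hold for input databases that satisfy the KD. The upper bounds in (1) and (2) hold for all schemas of KDs and INDs and all queries.*

*Proof.* For the upper bounds, code databases as sets of numbers. Consistency, the truth of $q(t)$, and the relation "$\mathcal B'$ improves $\mathcal B$" are arithmetical. A tuple $t$ fails to be a consistent answer iff there is a consistent $\mathcal B$ that falsifies $q(t)$ and that no $\mathcal B'$ improves. This is a $\Sigma^1_2$ statement. For a finite $\mathcal B$, there are only finitely many candidate improvements. So the existence of a finite repair that falsifies $q(t)$ is $\Sigma^0_1$.

For the lower bounds, take $\Phi$ from Lemma 2. Let $\mathcal G$ be the schema of Section 3.2, with constants removed by Lemma 3. Let $q$ return the tuples of $flag$, and let $t$ be the tuple that represents $flag(0)$.

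By Propositions 1 and 2, $t$ is a consistent answer on $\mathcal D_{2e+2}$ iff $e\notin S$. This proves (1). Likewise, if $e\in H$, then a finite repair of $\mathcal D_{2e+3}$ falsifies $q(t)$, and if $e\notin H$, then no repair does. This proves (2) and (3). ∎

In particular, under keys and NKC INDs, loosely-exact CQA has no computable reduction to cautious reasoning on function-free ASP programs, even with disjunction and aggregates. That reasoning task is decidable.

Manna et al. (2011) prove that, under keys and foreign keys, the loosely-exact and CM-complete answers coincide on databases that satisfy the keys. With one more NKC IND, one cannot even recognize when they coincide.

**Corollary 1.** *For the schema and query of Theorem 1, it is $\Pi^1_2$-hard to decide whether the loosely-exact and CM-complete answers coincide on a given database that satisfies the KD.*

*Proof.* Since $\mathcal D_n$ satisfies the KD, its only CM-complete repair is its largest closed subset. This subset contains the idle facts other than $root$, so its only $flag$ fact is $flag(0)$. It is also a loosely-exact repair. Hence the two sets of answers coincide iff all loosely-exact repairs contain $flag(0)$. ∎

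**Corollary 2.** *Items (1)–(3) of Theorem 1 also hold for an atomic query over a schema with one KD, subkey INDs and a single further IND that is an SFSK.*

*Proof.* Add a relation $link'$ with the attributes of $link$ and no KD. Redirect (1) to $link'$, add the INDs $link'\subseteq link$ and $link\subseteq link'$, and copy the links of $\mathcal D_n$ into $link'$. The only non-subkey IND is now $link'\subseteq link$, which is an SFSK. The two relations are equal in the input and in every consistent database, so the repairs correspond to the original ones. ∎

## 4 Loosely-exact semantics under KD and subkey INDs

In this section the schema has KDs and subkey INDs only. We show that the single exceptional IND of Theorem 1 is necessary.

A finite database $\mathcal K$ *entails* a sentence if the sentence holds in every closed superset of $\mathcal K$. KDs play no role in this notion. We use three known facts about Boolean queries, possibly with constants.

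- $\mathcal K$ entails a query iff the query holds in the chase of $\mathcal K$ with the INDs (Johnson and Klug 1984). In particular, an entailed union has an entailed disjunct.
- For fixed INDs and a fixed $q$, whether $\mathcal K$ entails $q(t)$ is decidable in polynomial time (Calì et al. 2003a, 2003b).
- A query that is not entailed is false in some *finite* closed superset of $\mathcal K$ (Rosati 2011).

A *demand* of a fact is the existential atom that an IND requires for that fact. For subkey INDs, whether a demand holds in a database depends only on the key values present in each relation.

**Definition 4.** Let $\mathcal K\subseteq\mathcal K'\subseteq\mathcal D$. We call $\mathcal K'$ a *free extension* of $\mathcal K$ if it satisfies the KDs and every demand of its facts holds in $\mathcal K'$ or is entailed by $\mathcal K$. The set $\mathcal K$ is *stable* if it satisfies the KDs and has no free extension other than itself.

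**Lemma 7.** *The following are equivalent:*

1. *some repair of $\mathcal D$ falsifies $q(t)$;*
2. *some stable $\mathcal K\subseteq\mathcal D$ does not entail $q(t)$;*
3. *some finite repair of $\mathcal D$ falsifies $q(t)$.*

*Proof.* Clearly (3) implies (1).

(1 ⇒ 2) Let $\mathcal B$ be such a repair, and put $\mathcal K=\mathcal B\cap\mathcal D$. Then $\mathcal K$ does not entail $q(t)$. Suppose that $\mathcal K'\ne\mathcal K$ is a free extension. Let $\mathcal B'$ consist of $\mathcal K'$ and the facts of $\mathcal B$ that have no key conflict with $\mathcal K'$.

The database $\mathcal B'$ satisfies the KDs. It has all key values of $\mathcal B$ and of $\mathcal K'$. Every demand of its facts holds in $\mathcal B$ or in $\mathcal K'$, hence in $\mathcal B'$. So $\mathcal B'$ improves $\mathcal B$, a contradiction.

(2 ⇒ 3) First, $\mathcal K$ entails no fact $\varphi\in\mathcal D\setminus\mathcal K$. Such a fact would be produced in the chase by an IND without existential variables. Since this is a subkey IND, the key of the relation of $\varphi$ would consist of all its attributes. The demands of $\varphi$ would also be entailed, so $\mathcal K\cup\{\varphi\}$ would be a free extension.

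Let $Q$ be the union of $q(t)$, the facts of $\mathcal D\setminus\mathcal K$, and those demands of facts of $\mathcal D$ that $\mathcal K$ does not entail. No disjunct is entailed, so some finite closed $\mathcal B_1\supseteq\mathcal K$ falsifies $Q$.

Let $\mathcal B_2$ be a maximal subset of $\mathcal B_1$ that contains $\mathcal K$ and satisfies the KDs. It has the same key values as $\mathcal B_1$, so it is consistent. Let $\mathcal B$ be a minimal consistent database with $\mathcal K\subseteq\mathcal B\subseteq\mathcal B_2$. Then $\mathcal B$ falsifies $Q$, and so $\mathcal B\cap\mathcal D=\mathcal K$.

Suppose that $\mathcal B'$ improves $\mathcal B$, and put $\mathcal K'=\mathcal B'\cap\mathcal D$. Each demand of a fact of $\mathcal K'$ holds in $\mathcal K'$ or in $\mathcal B$. In the second case it is entailed by $\mathcal K$, because $\mathcal B$ falsifies $Q$. So $\mathcal K'$ is a free extension, and $\mathcal K'=\mathcal K$. Then $\mathcal K\subseteq\mathcal B'\subsetneq\mathcal B$, which contradicts the minimality of $\mathcal B$. Hence $\mathcal B$ is a finite repair. ∎

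**Theorem 2.** *Under KDs and subkey INDs, finite and arbitrary repairs give the same consistent answers to unions of conjunctive queries without comparison atoms. For these queries, CQA is in coNP in data complexity, and it is coNP-complete for some schema and query.*

*Proof.* By Lemma 7, it suffices to guess a set $\mathcal K\subseteq\mathcal D$ that satisfies the KDs and to test its stability in polynomial time.

Start from the facts of $\mathcal D$ that have no key conflict with $\mathcal K$. Repeatedly delete any fact with a demand that neither holds in the current set nor is entailed by $\mathcal K$. The resulting set $\mathcal K^*$ contains $\mathcal K$ and all its free extensions. So $\mathcal K$ is stable if $\mathcal K^*=\mathcal K$.

Otherwise, take a maximal subset of $\mathcal K^*$ that contains $\mathcal K$ and satisfies the KDs. It is larger than $\mathcal K$ and has the same key values as $\mathcal K^*$. It is therefore a free extension, and $\mathcal K$ is not stable.

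Hardness is known for KDs alone (Calì et al. 2003a; Chomicki and Marcinkowski 2005). ∎

## 5 Related work and concluding remarks

Undecidability for unrestricted keys and INDs derives from the implication problem for functional and inclusion dependencies (Chandra and Vardi 1985). Our use of equations between unary functions follows that line of work, in particular Cosmadakis and Kanellakis (1985).

The closest earlier results are those of Calì et al. (2003a). Theorem 1 contradicts their upper bound for loosely-exact CQA under NKC INDs, in the formulation reported by Manna et al. (2011). It does so whether or not infinite repairs are admitted. It does not affect their results for the sound and loosely-sound semantics, which do not minimize insertions. Theorem 2 is included to locate the boundary, and we claim no novelty for its special case of foreign keys. For unary foreign keys and self-join-free queries, Hannula and Wijsen (2022) study the finer question of first-order rewritability.

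Rosati (2011) proved that open-world query answering under keys and non-conflicting INDs is undecidable over *finite* databases. Item (2) of Theorem 1 is close in spirit to that result. Over finite databases, Lemma 6 also follows from a counting argument of the kind used by Cosmadakis et al. (1990). Over unrestricted databases, counting is unavailable and open-world answering under NKC INDs is tractable in data complexity. There, the undecidability is caused by the minimality of repairs, through Lemma 5.

Minimality is a known source of hardness in richer languages. Ten Cate et al. (2015) prove that CQA with symmetric-difference repairs is undecidable for a fixed set of tuple-generating dependencies. Di Stefano et al. (2025) prove that minimal-model reasoning is undecidable for $\mathcal{EL}$ and for guarded dependencies. Both works allow joins in rule bodies, which INDs do not. The level $\Pi^1_2$ is known from circumscription (Schlipf 1987) and from disjunctive programs with function symbols (Eiter and Gottlob 1997). The combination of reachability and injectivity in Lemma 6 is similar to the one that Bonatti and Peron (2004) exploit for $\mu$-calculi with converse, nominals and counting.

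Every IND references a subset of the key, a strict superset of it, or a set incomparable with it. Under the loosely-exact semantics, INDs of the first kind keep CQA in coNP, and adding a single IND of either other kind can make it undecidable.

Our schema has a key with four attributes and INDs with many attributes. We leave open whether loosely-exact CQA is decidable when all INDs are unary. For that class, open-world answering is decidable even over finite databases (Amarilli and Benedikt 2020).

## References

Amarilli, A. and Benedikt, M. 2020. Finite open-world query answering with number restrictions. *ACM Transactions on Computational Logic* 21. arXiv:2003.02521.

Arenas, M., Bertossi, L. and Chomicki, J. 1999. Consistent query answers in inconsistent databases. In *Proc. PODS*.

Bonatti, P. A. and Peron, A. 2004. On the undecidability of logics with converse, nominals, recursion and counting. *Artificial Intelligence* 158.

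Calì, A., Lembo, D. and Rosati, R. 2003a. On the decidability and complexity of query answering over inconsistent and incomplete databases. In *Proc. PODS*, 260–271.

Calì, A., Lembo, D. and Rosati, R. 2003b. Query rewriting and answering under constraints in data integration systems. In *Proc. IJCAI*.

Chandra, A. K. and Vardi, M. Y. 1985. The implication problem for functional and inclusion dependencies is undecidable. *SIAM Journal on Computing* 14.

Chomicki, J. and Marcinkowski, J. 2005. Minimal-change integrity maintenance using tuple deletions. *Information and Computation* 197.

Cosmadakis, S. S. and Kanellakis, P. C. 1985. Equational theories and database constraints. In *Proc. STOC*.

Cosmadakis, S. S., Kanellakis, P. C. and Vardi, M. Y. 1990. Polynomial-time implication problems for unary inclusion dependencies. *Journal of the ACM* 37.

Di Stefano, F., Manière, Q., Ortiz, M. and Šimkus, M. 2025. Minimal model reasoning in description logics: Don't try this at home! In *Proc. KR*. arXiv:2508.05350.

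Eiter, T. and Gottlob, G. 1997. Expressiveness of stable model semantics for disjunctive logic programs with functions. *Journal of Logic Programming* 33.

Hannula, M. and Wijsen, J. 2022. A dichotomy in consistent query answering for primary keys and unary foreign keys. In *Proc. PODS*. arXiv:2203.13475.

Johnson, D. S. and Klug, A. 1984. Testing containment of conjunctive queries under functional and inclusion dependencies. *Journal of Computer and System Sciences* 28.

Manna, M., Ricca, F. and Terracina, G. 2011. Consistent query answering via ASP from different perspectives: Theory and practice. arXiv:1107.4570. Published in *Theory and Practice of Logic Programming*.

Rogers, H. 1967. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Rosati, R. 2011. On the finite controllability of conjunctive query answering in databases under open-world assumption. *Journal of Computer and System Sciences* 77.

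Schlipf, J. S. 1987. Decidability and definability with circumscription. *Annals of Pure and Applied Logic* 35.

Staworko, S. and Chomicki, J. 2010. Consistent query answers in the presence of universal constraints. *Information Systems* 35. arXiv:0809.1551.

ten Cate, B., Fontaine, G. and Kolaitis, P. G. 2015. On the data complexity of consistent query answering. *Theory of Computing Systems* 57.
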